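# Sequential Recommendations with User and Item Types: The Optimal Regret up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzand and Bresler studied an online model in which $N$ users of $q_U$ types are shown items of $q_I$ types, with no repeats and with preferences given by a random matrix. They located the optimal regret within a factor $\log^{5/2}$. Under the hypotheses of their two-sided theorem, we determine it up to a constant factor, except in two narrow corners of the parameter space, where the gap is $O(\log q_U)$. In particular, if $q_U=N^\alpha$ and $q_I=N^\beta$ with $\alpha<1$ and $\beta\ne1$, the order is determined at every horizon $T$. The true curve lies above theirs in some ranges and below it in others. It has new regimes, including one in which regret grows like $T^{1/3}$.

## 1 Introduction

A recommendation system learns only by recommending, and each experiment uses a slot that could have held something the user enjoys. How many disliked recommendations does learning require? Karzand and Bresler [7] answered this up to polylogarithmic factors, in a model with structure among both users and items. Those factors turn out to hide several operating regimes. Removing them takes both a new algorithm and a new lower bound.

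### 1.1 The Recommendation System Model

We use the model of [4, 7]. Each user receives one item per round and either likes or dislikes it. Nobody sees an item twice. Users and items have hidden types, and a random matrix records which user types like which item types.

One feature matters more here than in [7]. A user can rate only $T$ items in $T$ rounds, so exploration cannot be concentrated on a few well-chosen users.

### 1.2 Contributions

The main theorem of [7] gives an explicit curve $\mathtt R(T)$ and places the optimal total regret between $cN\mathtt R/\log(N\mathtt R)$ and $CN\mathtt R\log^{3/2}(N\mathtt R)$. Under the hypotheses of that statement we prove:

1. A lower bound that accounts for the limited number of ratings each user type can supply.
2. Upper bounds from algorithms that discard useless items after a few ratings and exploit chance fluctuations in the frequencies of item types.

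The bounds agree up to a constant outside two explicit corners, and up to $O(\log q_U)$ everywhere. We do not determine the order inside the corners.

### 1.3 Comparison to Related Work

Online user-user and item-item collaborative filtering were analyzed in [3, 5]. Bresler and Karzand [4] proved lower bounds when only one kind of structure is present. Their bounds match up to constants for user structure alone with $q_U=N^\alpha$, and up to logarithms for item structure alone. To our knowledge, [7] is the best previous result for the joint model. The papers [1, 9, 10] also restrict repetition, but their preference models differ and their bounds do not apply here.

We take several ideas from [4, 7]: clustering users on common items, comparing items with representatives, and learning only part of the matrix. Lemma 4.2 is a repackaging of their "bad recommendation" argument.

Other tools come from query complexity. Benjamini, Schramm and Wilson [2] used coalescing walks to compute a Boolean function while rarely reading any given bit. Our walking screen adapts their construction, and the resampling step in Lemma 4.4 extends their two-run coupling. The supermartingale in Proposition 4.5 follows direct product arguments for decision trees [6, 8]. The function $J_L$ below is the usual maximum-load profile for balls in bins [11].

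### 1.4 Notation

The logarithm $\log$ is binary and $\ln$ is natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, unless a subscript shows a dependence. Terms $o(\cdot)$ refer to $N\to\infty$, uniformly in the other parameters. "With high probability" (w.h.p.) means probability $1-O(N^{-2})$. A *fresh* item is one that has never been recommended. Symbols from Sections 2 and 3 are global, and others are local. The tail bounds we use are listed in Appendix E.

## 2 Model

### 2.1 Problem Setup and Performance Metric

In each of $T$ rounds, the algorithm shows each of $N$ users an item from $\mathbb N$ that this user has not seen. It then observes the ratings, which lie in $\{\pm1\}$. It knows $T$ and the model parameters and may randomize.

Its *total regret* is the expected number of ratings $-1$, written $N\,\mathtt{regret}(T)$ in [7]. Let $\mathcal R^*$ be the infimum of the total regret over all algorithms.

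### 2.2 User Preferences

Write $K=q_U$, $Q=q_I$ and $D=N/K$. User types are uniform on $[K]$, item types are uniform on $[Q]$, and $\Xi$ is uniform on $\{\pm1\}^{K\times Q}$. All of these are independent. A rating is the entry of $\Xi$ indexed by the two types.

Throughout, we assume the hypotheses of the two-sided theorem of [7]:
$$N>100,\quad N>20K\log^2K,\quad K,Q>100\log N,\quad K>\log^2Q,\quad Q>\log^5N. \tag{A}$$

If $N$ is bounded, then so are $K$ and $Q$, and $2^{-KQ}NT\le\mathcal R^*\le NT$. Theorems 3.1 and 4.1 are then immediate. We therefore take $N$ larger than a universal constant. Treating $K\ge N^{0.9}$ and $K<N^{0.9}$ separately gives
$$D\ge16\log^2N. \tag{1}$$

## 3 Main Result

### 3.1 Conceptual Preliminaries

**Bundles.** A *bundle* is a set of items known to share a type. One rating tells a user type its opinion of the whole bundle. If we examine $x$ items per type on average, the most frequent $e^{-L}$ fraction of the types yield bundles of size about
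$$J_L(x)=1+\frac{L}{\ln(1+L/x)}.$$
This function increases in $x$ and in $L$. For $0<\theta\le1$ it satisfies
$$1+x\le J_L(x)\le1+x+L,\qquad \min\{J_L(\theta x),\,J_{\theta L}(x)\}\ge\theta J_L(x). \tag{2}$$

**Screening.** Most examined items belong to no useful bundle and must be discarded. The number $\sigma$ of ratings spent on each of them depends on how the work compares with the capacity $DT$ of one user type.

### 3.2 Theorem Statement

Define
$$\rho=\frac{KQ}{D^2T},\qquad \sigma=\min\Big\{\log\Big(D+\frac{QT}K\Big),\ 1+\Big(\frac{\rho}{\log^2(D+\rho)}\Big)^{1/3}\Big\},\qquad \lambda=\sqrt{\frac{KT}{Q\sigma}},$$
$$U=\min\Big\{T,\ 1+\sqrt{QT/N},\ \log K\Big\},\qquad P=\frac{KT}{J_{\log K}(\lambda)}.$$
For later use, put $M=\lambda Q$. Then
$$M=DT\sqrt{\rho/\sigma},\qquad P\le KT,\qquad P\le KT/\lambda=M\sigma=\sqrt{KQT\sigma}. \tag{3}$$

**Theorem 3.1 (Main Result).** *Assume (A).*

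*(i) Let $\varepsilon\in(0,1]$. Then*
$$\boxed{\ \mathcal R^*\ \asymp_\varepsilon\ NU+P+T\log Q\ }$$
*for all parameters outside the two corners*

- *(E1) $K>N^{1-\varepsilon}$ and $K^{-\varepsilon}<\lambda<\log K$;*
- *(E2) $T<\log^6N$ and $N/\log^6N<Q<N^{1+\varepsilon}$.*

*(ii) For all parameters, with $\kappa=\log K/\log\min\{K,D\}$,*
$$N+P+T\log Q\ \lesssim\ \mathcal R^*\ \lesssim\ N\log K+\kappa P+T\log Q.$$
*These two bounds differ by a factor $O(\log K)$.*

**Corollary 3.2 (Polynomial scaling).** *Fix $0<\alpha<1$ and $0<\beta\ne1$, and let $K\asymp N^\alpha$ and $Q\asymp N^\beta$. Then the formula in (i) holds for every $T$, with constants depending on $\alpha$ and $\beta$. If $\frac12<\alpha<1<\beta$, put*
$$T_a=\frac{Q\log^3N}{K},\qquad T_b=\frac{K^3Q}{N^2\log^2N},\qquad T_c=\frac{KQ}{\log^2N}.$$
*The formula then reads as follows.*

| Row | Range of $T$ | Order of $\mathcal R^*$ |
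|---|---|---|
| 1 | $[1,\ \log N]$ | $NT$ |
| 2 | $[\log N,\ D\log N]$ | $N\log N$ |
| 3 | $[D\log N,\ T_a]$ | $KT\log(2T_a/T)/\log N$ |
| 4 | $[T_a,\ T_b/\log^3N]$ | $\sqrt{KQT\log N}$ |
| 5 | $[T_b/\log^3N,\ T_b]$ | $K\big(Q^2T/(N\log N)\big)^{1/3}$ |
| 6 | $[T_b,\ T_c]$ | $\sqrt{KQT}$ |
| 7 | $[T_c,\ \infty)$ | $T\log N$ |

Appendix D derives both statements from Theorems 4.1 and 6.1.

### 3.3 Discussion of Main Result

- The three terms are the costs of learning about the users, finding and rating bundles, and identifying the items that are finally served.
- The curve of [7] is not the true order in either direction. In the table, at $T=Q/K$ the regret is of order $N\mathtt R\cdot\log\log N/\log N$. In row 4 it is of order $N\mathtt R\sqrt{\log N}$.
- The sharper bounds in Sections 4 and 6 of [7] give the correct upper bound in row 4 and the correct lower bound in row 6. Neither gives the order throughout row 3 or row 5.
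- Write $K=N^\alpha$, $Q=N^\beta$ and $T=N^\gamma$. As $\varepsilon\to0$, the corners shrink to the lines $\{\alpha=1,\ \gamma=\beta-1\}$ and $\{\beta=1,\ \gamma=0\}$ in the three-dimensional space of exponents.

## 4 Information-theoretic Lower Bound on Regret

**Theorem 4.1.** *We always have $\mathcal R^*\gtrsim N+P+T\log Q$. Outside (E2) we also have $\mathcal R^*\gtrsim_\varepsilon NU$.*

**High-level strategy.** Small regret forces many well-rated items to fall into a small set of item types (Section 4.1). Two constraints limit how many such items an algorithm can collect (Section 4.2). Section 4.3 combines them.

It suffices to treat a deterministic algorithm that introduces items in the order $1,2,\dots$. We list the recommendations within each round by user, so each recommendation is a function of earlier feedback. Let $\mathcal R$ be the total regret. The first round gives $\mathcal R\ge N/2$.

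### 4.1 Bad Recommendations

Let $a=\lfloor\frac14\log K\rfloor$ and $b=\lfloor\frac14\log Q\rfloor$. Let $\Omega$ be the event that both of the following hold:

- every sign pattern on any $s\le a$ columns occurs in $(1\pm\frac15)K2^{-s}$ rows;
- every sign pattern on any $s\le b$ rows occurs in $(1\pm\frac15)Q2^{-s}$ columns.

By (A),
$$\Pr(\Omega^c)\le2(2Q+1)^ae^{-K^{3/4}/75}+2(2K+1)^be^{-Q^{3/4}/75}=o(1).$$

At the end of the run, let $\gamma_u$ be the number of item types shown to user $u$, and let $c_i$ be the number of user types that rated item $i$. Let $Z$ be the number of distinct entries of $\Xi$ that were rated.

**Lemma 4.2** (after [7]). *Each of $\mathbb EZ$, $\mathbb E[1_\Omega\sum_u\min\{\gamma_u,a\}]$ and $\mathbb E[1_\Omega\sum_i\min\{c_i,b\}]$ is at most $3\mathcal R$.*

*Proof.* Given all types, an entry rated for the first time is a fair sign. This bounds $\mathbb EZ$.

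Next fix $\Xi\in\Omega$ and all types except that of user $u$. The run is then a decision tree that reads entries of a uniformly random row, one for each new item type shown to $u$. After $s<a$ reads, the row is uniform among those consistent with the answers. The next read is therefore a dislike with probability at least $\frac{(4/5)2^{-s-1}}{(6/5)2^{-s}}=\frac13$. Summing over $u$ gives the second bound. The third follows in the same way, with the type of item $i$ left random. ∎

Set $B=1000\mathcal R$. Let $\mathcal E$ be the event that $\Omega$ holds, every user type has between $1$ and $2D$ users, and
$$Z\le B,\qquad \sum_u\min\{\gamma_u,a\}\le B,\qquad \sum_i\min\{c_i,b\}\le B.$$
Markov's inequality and (1) give $\Pr(\mathcal E)\ge0.9$.

On $\mathcal E$, only items $i\le B$ are used. Also $\sum_ic_i\ge KT$ and $\min\{c_i,b\}\ge c_ib/K$, so $B\ge Tb$. Hence
$$B\gtrsim N+T\log Q. \tag{4}$$

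### 4.2 Constraints on Collecting Items of Few Types

Fix an integer $1\le\ell\le Q$ and a real $x>0$, and put $k=\ln(eQ/\ell)$. There are at most $e^{\ell k}$ sets $S$ of $\ell$ item types.

**Constraint I: the supply of items.**

**Lemma 4.3.** *With probability at least $0.95$, for every such $S$, the number $X$ of items $i\le B$ with type in $S$ satisfies*
$$X\ln(1+x)\le x\ell B/Q+\ell k+3.$$

*Proof.* We have $\mathbb E(1+x)^X\le e^{x\ell B/Q}$. Apply Markov's inequality and a union bound. ∎

**Constraint II: the capacity of a user type.** We now improve the term $B$ in Lemma 4.3. Let $d\ge1$ be an integer, and assume
$$2^d\le\ell^{1/4},\qquad \ell\ge\log^3K. \tag{5}$$
In particular, $d\le b$.

Let $\mathcal T$ be the set of deterministic decision trees that read at most $d$ distinct coordinates of $y\in\{\pm1\}^K$. For $A\in\mathcal T$, let $W_A(y)$ be the set of coordinates read, and let $f_A(y)=|W_A(y)|/d$. Write $\xi^j$ for column $j$ of $\Xi$, and $\mathbb E_y$ for the average over uniform $y$.

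**Lemma 4.4 (Prices).** *Assume (5). With probability at least $0.95$, the matrix $\Xi$ has the following property. For every $S$ of size $\ell$ there is a probability measure $\pi$ on $[K]$ such that the price $\psi(W)=4|W|/d+64kd\,\pi(W)$ satisfies*
$$\frac1\ell\sum_{j\in S}f_A(\xi^j)\le\mathbb E_y\,\psi(W_A(y))+\frac2d\qquad\text{for all }A\in\mathcal T.$$

The proof is in Appendix A. The lemma concerns a test of a single item. The next result transfers it to an algorithm that interleaves its work on many items.

**Proposition 4.5.** *Assume (5) and $204x\ell kd\le Q$. Let $X_S$ count the items with type in $S$ and $c_i\ge d$. With probability at least $0.8$, the event $\mathcal E$ holds and every $S$ of size $\ell$ satisfies*
$$X_S\ln(1+x)\le\frac{x\ell}Q\Big(\frac{14B}d+384\,kdDT\Big)+\ell k+3.$$

*Proof.* Condition on a matrix $\Xi\in\Omega$ with the property in Lemma 4.4, on the user types, and on the types of the items $i>B$. Fix $S$ and its price $\psi$. Put $\eta=3x\ell/Q$ and
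$$G(W,j)=\big(1+x\,1\{|W|=d,\ j\in S\}\big)\,e^{-\eta\psi(W)}.$$

Since $\eta\psi\le68\eta kd\le1$, we have $e^{-\eta\psi}\le1-\eta\psi/2$. On $\Omega$, a uniformly chosen column reaches each leaf of a tree with at least $4/5$ of the probability that a uniform $y$ does. So for every $A\in\mathcal T$,
$$\frac1Q\sum_jG(W_A(\xi^j),j)\le1+\frac{x\ell}Q\Big(\mathbb E_y\psi+\frac2d\Big)-\frac{2\eta}5\,\mathbb E_y\psi\le1+\frac{2x\ell}{Qd}. \tag{6}$$

During the run, the *state* of an item $i\le B$ lists the first $d$ or fewer distinct user types that have rated it, with their ratings. When the list reaches length $d$, we also reveal the item's type and define its value $V$ to be $G$. For a shorter list, $V$ is the largest conditional mean of $G$ attainable by adaptively reading more coordinates of its column, up to $d$ in total, with stopping allowed.

Given everything revealed, the hidden types are independent and uniform over the columns consistent with their states. The next recommendation is determined, and it changes at most one state. By the definition of $V$, the product of the values is therefore a supermartingale.

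Initially each value is bounded by (6). At the end, each value is at least $G(W_i,\tau_i)$, where $W_i$ is the set of listed user types and $\tau_i$ is the item's type. Thus
$$\mathbb E\prod_{i\le B}G(W_i,\tau_i)\le e^{2x\ell B/(Qd)}.$$

On $\mathcal E$ we have $\sum_i|W_i|\le B$, and each user type lies in at most $2DT$ of the sets $W_i$. Hence $\sum_i\psi(W_i)\le4B/d+128kdDT$. Markov's inequality and a union bound over $S$ now give the stated inequality on $\mathcal E$, apart from an event of probability $e^{-3}<0.05$. ∎

### 4.3 Combining the Constraints: Proof of Theorem 4.1

By (4), it remains to compare $B$ with $P$ and with $NU$.

**Case 1: $B<Na$.** On $\mathcal E$, some user sees at most $\ell=\lfloor B/N\rfloor\le Q$ item types. These types contain $T$ of the first $B$ items. Lemma 4.3 then gives, for every $x>0$,
$$T\ln(1+x)\le x\ell B/Q+\ell\ln(eQ)+3.$$

If $Q\ge N^{1+\varepsilon}$, take $x=Q/B$. Then $\ln(1+x)\gtrsim_\varepsilon\log Q$, so $B\gtrsim_\varepsilon NT$. In particular, if $Q\ge N^2$ then $B\gtrsim NT\ge\max\{P,NU\}$ with a universal constant.

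If $Q<N^2$, take $x=1$. Then
$$B\gtrsim\sqrt{NQT}\qquad\text{or}\qquad B\gtrsim NT/\log N.$$

- In the first alternative, $B\gtrsim NU$. Also $QT/N\lesssim\log^2K$, so $\sigma\lesssim D$, and (3) gives $P\lesssim\sqrt{NQT}\lesssim B$.
- In the second alternative, $B\gtrsim KT\ge P$ by (1). Also $B\gtrsim NU$ if $T\ge\log^6N$.

The only situation left outside (E2) is $T<\log^6N$ with $Q\le N/\log^6N$. There $U\le2$, and (4) suffices.

**Case 2: $B\ge Na$.** Now $B\gtrsim NU$, and we must show $B\gtrsim P$.

If $M<T$, then $\rho<\sigma/D^2$ by (3). This forces $\sigma\le2$, so $P\le2T\lesssim B$. We may therefore assume $M\ge T$ and $B\le P/10$. Put
$$L=\log K,\qquad J=J_L(\lambda),\qquad x=L/\lambda,\qquad \ell=\lceil4B/K\rceil.$$
Since $T/J\le T/\lambda=QT/M\le Q$, we have
$$\max\{D,\log^3K\}\le\ell\le\frac T{2J}\le\min\{T/2,\,Q\}.$$

On $\mathcal E$, at most $K/4$ user types see more than $\ell$ item types. Likewise, at most $K/4$ user types rate more than $\ell$ items with $c_i<b$. Any remaining user type rates at least $T$ items. So some set $S$ of size $\ell$ contains the types of at least $T/2$ items with $c_i\ge b$. We claim that
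$$T\ln(1+x)\lesssim\ell(L+k). \tag{7}$$

Let $\theta=B/(M\sigma)\le1$ and $d=\lfloor\theta\sigma/12\rfloor$. If $d=0$, then $B<12M$, and Lemma 4.3 gives (7).

Suppose $d\ge1$. We check the hypotheses of Proposition 4.5. Since $\ell\ge\theta\sqrt{QT\sigma/K}$ and $\ell\ge D$,
$$\theta\sigma\le\theta\log(2\ell^2/\theta^2)\le3\log\ell.$$
This proves (5). The same bound on $\ell$ gives $Q/\ell\le D\sqrt\rho/\theta$, so $\theta k\le2\log(D+\rho)$.

As $\sigma\ge12$, its definition gives $\rho\ge(\sigma/2)^3\log^2(D+\rho)$. By (3), $M\ge DT\sigma\log(D+\rho)/3$. Therefore
$$kdDT\le M/2,\qquad B/d\le24M,\qquad \frac{204x\ell kd}Q=\frac{204L\ell kd}M\le\frac{102L}D\le1.$$
Proposition 4.5 applies and gives (7), because $xM/Q=L$.

Finally, put $y=T/(J\ell)\ge1$. By (2),
$$\frac Q\ell=\frac{yKJ}{\sigma\lambda^2}\le yK(1+x)^2.$$
Substituting this into $k$ and dividing (7) by $\ell J\ln(1+x)$ yields $y\lesssim1+\ln y$. Hence $y=O(1)$, and $B\gtrsim K\ell\gtrsim P$. ∎

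## 5 The Algorithms and Their Costs: An Overview

This section is heuristic, and the proofs do not use it.

Suppose the users have been clustered and we examine $m$ items at $s$ ratings each. The best bundles have size about $J_L(m/Q)$, so the cost is about
$$ms+KT/J_L(m/Q).$$

Comparing each item with a list of representatives makes $s$ logarithmic. A cheaper rule keeps an item only if it passes $k$ fixed tests, each passed with probability $1/2$. This costs $O(1)$ ratings per item, but it places all the work on $O(k)$ user types. It can therefore handle only about $kDT$ items.

Replacing each test by a coalescing walk on a graph of width $\omega$ multiplies both the cost and the capacity by $\omega$. This gives $s\approx1+m/(kDT)$. Balancing the two costs produces the cube root in $\sigma$.

If $1+\sqrt{QT/N}$ is much smaller than $\log K$, clustering the users is too expensive, and a second algorithm takes over. It rejects items using pairs of users who agree on a few representatives.

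## 6 Algorithm Specification

### 6.1 Notation Used in the Algorithms

A *group* is the set of all users of one type. Groups are numbered by their smallest member. To *query* a group on an item is to show the item to one member, and a repeated query reuses the earlier answer.

For $i\le K/2$, *bit* $i$ of an item equals $1$ if groups $2i-1$ and $2i$ rate it differently, and $0$ otherwise. Reading a bit takes two queries. The bits of the $Q$ item types are independent and fair. Together they are independent of any single row of $\Xi$.

Here and in Appendices B and D, put
$$L=\log\min\{K,D\},\qquad P'=KT/J_L(\lambda).$$

### 6.2 The Hybrid Algorithm

**Hybrid.** Let $B=N\log K+P'+T\log Q$. Let $r\ge0$ be the least integer with $2^{-r}T\le B/K$, and put $t_i=2^{i-r}T$.

1. Show common fresh items to all users until there are $K$ distinct rating vectors. These vectors identify the groups. Give up after $\lceil10\log N\rceil$ rounds, or if some group has fewer than $D/2$ members.
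2. Query every group on $\lceil8B/K\rceil$ fresh items. The items a group likes form its *stock*. Restart the clock.
3. For $i=1,\dots,r$, during the rounds in $(t_i/4,\,t_i/2]$, run Restock with
$$t=t_i,\qquad \mu=(t_i/T)^{2/3}\lambda^2/J_L(\lambda).$$
Add its output to the stocks.
4. Throughout, after step 2, give each user who is not answering a query an unseen item from her group's stock.

An algorithm that gives up, or has no prescribed item to show, shows fresh items.

**Restock$(t,\mu)$.** Put
$$m=\mu Q,\quad J=J_L(\mu),\quad \ell=\frac tJ,\quad s=\min\Big\{\log(D+\ell),\ 1+\frac{m}{Dt\log(D+m/t)}\Big\}.$$

0. If $\ell<\log^2N$, lower $\mu$ until $\ell=\log^2N$, and recompute these quantities. If $J\le41$ or $ms\ge Kt$, query every group on $\lceil4t\rceil$ fresh items and return the liked ones. Otherwise set
$$j=\Big\lfloor\frac{J-1}{20}\Big\rfloor,\qquad g=\begin{cases}2,&\mu\ge L,\\ e^{L/20},&\mu<L,\end{cases}\qquad n=\lceil8gt/j\rceil.$$
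1. *Screening.* If $n>Q/16$, raise $j$ to $\max\{j,\lceil16t/Q\rceil\}$ and declare $\mathrm{Poisson}(2jQ)$ fresh items to be survivors. Otherwise apply a screen independently to each of $\mathrm{Poisson}(m)$ fresh items, and let those that pass survive. Use the matching screen if $s=\log(D+\ell)$, and the walking screen if not.
2. *Sorting.* Partition the survivors by the ratings of the first $\lceil3\log Q\rceil$ groups. Choose a leader in each class, and query the first $v=\lceil5\log(NQ)\rceil$ groups on it. Query those groups that like the leader on the rest of its class. If this last check produces any dislike, repartition all survivors using the ratings of all $v$ groups.
3. *Preferences.* Take the first $\lceil4t/j\rceil$ classes of size at least $j$, ordered by smallest item. Query every group on one item from each, and return the classes that the group likes.

**Matching screen.** Take $2n$ fresh representatives, and read the first $h=\lfloor K/g\rfloor$ bits of each. To test an item, read its bits in cyclic order in $[h]$, from a uniformly random start. Reject it as soon as no representative agrees with all bits read. Pass it if it is not rejected within $\lceil\log Q\rceil$ reads.

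**Walking screen.** Put
$$k=\Big\lfloor\log\frac Q{8n}\Big\rfloor,\qquad \omega=\Big\lceil\frac{1600m}{Dtk}\Big\rceil.$$
Use $k$ disjoint arrays of bits, each indexed as $z_{h,x}$ with $0\le h\le8k\omega$ and $x\in\mathbb Z_\omega$.

A walk at $(h,x)$ with $h\ge1$ reads $z_{h,x}$ and moves to $(h-1,\ x+z_{h,x}\zeta_h)$. In layer $0$ it outputs $z_{0,x}$. The shifts $\zeta_h\in\mathbb Z_\omega$ are fixed in Lemma B.2.

To test an item, visit the arrays in a uniformly random order. In the $i$th array visited, start at a uniform position in layer $8i\omega$. Reject at the first output $0$, and pass the item if all outputs are $1$.

### 6.3 The Item Algorithm

This algorithm is used when
$$T\ge\log^6N,\qquad \ell:=1+\big\lceil\sqrt{QT/N}\,\big\rceil\le\tfrac14\log K. \tag{8}$$
Let $v=\lceil40\log N\rceil$. A user *follows* a list of bundles by taking an unseen item from a bundle she is known to like. If there is none, she tries the first untried bundle.

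**Item.**

1. Form $v$ disjoint teams, each made of $\lfloor N/v^2\rfloor$ panels of $v$ users. Each team rates one fresh representative. In each of the next $\ell$ rounds, each panel rates one fresh item. That item joins the team's bundle if the panel rates it exactly as it rated the representative.
2. Until round $T/(4v^2)$, users follow these $v$ bundles, except when asked for the ratings below. The *pilots* are the first $\lceil N/\log N\rceil$ users. Let $\ell_h=\ell^h$ for $1\le h\le H$, where $H$ is least with $\ell_H\ge v$. Level $h$ has $\ell_h$ fresh representatives, rated by all pilots, and $\lceil16TQ/\ell_h\rceil$ fresh candidates.
   - Each level-1 candidate first undergoes $v$ *pair checks*. Choose a uniform pilot, then a uniform pilot with the same ratings of the level-1 representatives. Reject if the two disagree on the candidate.
   - Every remaining candidate, at every level, undergoes $v$ *single checks*. Show it to a uniform pilot. Reject if no representative of its level agrees with all its single checks so far.

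   Each survivor joins the bundle of the first representative of its level that agrees with it.
3. Users then follow the new bundles, in order of level.

### 6.4 Upper Bound on Regret

**Theorem 6.1.** *Hybrid has total regret $O(N\log K+P'+T\log Q)$. Under (8), Item has total regret $O(N+\sqrt{NQT})$.*

The two statements are proved in Appendices B and C.

## Appendix A. Deferred Proof of Lemma 4.4

We have $|\mathcal T|\le(K+1)^{2^d}$. So (5) gives $\ln(2|\mathcal T|)\le2\ell^{7/12}\le\ell/d$.

For $\mathbf A=(A_1,\dots,A_r)\in\mathcal T^r$, put $F_{\mathbf A}=\frac12\sum_if_{A_i}$ and $\Phi_{\mathbf A}=\mathbb E_ye^{F_{\mathbf A}(y)}$. The columns of $\Xi$ are independent and uniform. By Markov's inequality and a union bound, with probability at least $1-e^{-3}$,
$$\sum_{j\in S}F_{\mathbf A}(\xi^j)\le\ell\ln\Phi_{\mathbf A}+\ell k+r\ln(2|\mathcal T|)+3 \tag{9}$$
for all $r\ge1$, all $\mathbf A$ and all $S$. Fix such a $\Xi$ and a set $S$.

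Let $A$ be drawn from any distribution $\nu$ on $\mathcal T$, independently of a uniform $y$. Define
$$p=\mathbb Ef_A(y),\qquad \delta=\max_w\Pr(w\in W_A(y)),\qquad q=\frac1\ell\sum_{j\in S}\mathbb Ef_A(\xi^j).$$
We claim that
$$q\le4p+64kd\delta+2/d. \tag{10}$$
This is trivial if $\delta=0$ or $\delta>1/(4d)$. Otherwise take $r=\lfloor1/(4d\delta)\rfloor\ge1/(8d\delta)$. Run independent trees $A_1,\dots,A_r\sim\nu$ on the same uniform $y$, and let $Y_i=\sum_{h\le i}f_{A_h}(y)$.

Condition on the first $i$ trees and their answers. They have read a set $W$ with $|W|\le dY_i$. Let $y'$ be $y$ with the coordinates in $W$ resampled. Then $y'$ is uniform and independent of the conditioning. The runs of $A_{i+1}$ on $y$ and on $y'$ coincide unless the latter meets $W$. Hence
$$\mathbb E[f_{A_{i+1}}(y)\mid\text{first }i\text{ runs}]\le p+\delta dY_i.$$

For $z,f\in[0,1]$ we have $e^{zf}\le1+2f$. Therefore
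$$\mathbb Ee^{zY_{i+1}}\le e^{2p}\,\mathbb Ee^{(z+2\delta d)Y_i}.$$
Iterate downward from $z=1/2$ and $i=r-1$. The coefficient never exceeds $1/2+2\delta dr\le1$, so $\mathbb E\Phi_{\mathbf A}\le e^{2pr}$.

Averaging (9) over $\mathbf A$ and using Jensen's inequality gives
$$r\ell q/2\le2pr\ell+\ell k+r\ell/d+3.$$
Since $k\ge1$, we get $q\le4p+8k/r+2/d$, which proves (10).

The quantities $q$, $p$ and $\mathbb E\,\pi(W_A(y))$ are linear in $\nu$. The last is also linear in $\pi$, and its maximum over probability measures $\pi$ is $\delta$. By (10) and the minimax theorem, a single $\pi$ satisfies
$$q-4p-64kd\,\mathbb E\,\pi(W_A(y))\le2/d$$
for every $\nu$. Taking point masses for $\nu$ proves the lemma. ∎

## Appendix B. Performance Analysis of Hybrid

In B.1–B.3 the true groups are given and each has at least $D/2$ members. Probabilities are over $\Xi$, the fresh items and the procedure's own randomness.

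**Proposition B.1.** *Let $t\ge D\log K$. Restock can be run within $t/5$ rounds so that, w.h.p., it returns to each group at least $t$ items, all liked by that group. The expected number of disliked queries is $O(K\ell+ms+t\log Q+N)$.*

### B.1 Preliminary Estimates

Lowering $\mu$ in step 0 decreases $m$, at most doubles $s$, and leaves $K\ell\le N$. So we may assume $\ell\ge\log^2N$.

If step 0 returns, it takes $o(t)$ rounds, succeeds w.h.p., and costs $O(Kt)=O(K\ell+ms)$. So assume also that $J>41$ and $ms<Kt$. Then $L/\mu\le e^{L/40}\le K$, and
$$J/\mu\le3K,\qquad Q\le K^2t,\qquad 2\le g\le\min\{K,D\}^{0.08},\qquad n\asymp g\ell,\qquad n\mu\lesssim gt. \tag{11}$$

If $\mu<L$, then $J\le3\log K$. Since $\log Q\le\sqrt K$, both definitions of $g$ give
$$gt\log Q\lesssim K\ell+t\log Q\lesssim Kt. \tag{12}$$

For the value of $j$ set in step 0, we also have
$$\Pr(\mathrm{Poisson}(\mu/2)\ge j)\ge1/g. \tag{13}$$
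Indeed, if $\mu/2\ge j$, the probability is at least $1/2$. By (2), this covers the case $\mu\ge L$. Otherwise $\mu<L$ and $2ej\le L$, and the probability of the single value $j$ is at least
$$\Big(\frac\mu{2ej}\Big)^j\ge(1+L/\mu)^{-j}=e^{-jL/(J-1)}\ge e^{-L/20}.$$

### B.2 The Screens

**Lemma B.2.** *Suppose $n\le Q/16$. The selected screen uses at most $K/2$ bits and takes $o(t)$ rounds to set up. It makes at most $\Delta\le\min\{K,t/40\}$ reads per item. With high probability, $\Xi$ and the set-up are such that:*

- *(S1) at least $n$ item types pass with probability at least $1/2$;*
- *(S2) a fresh item passes with probability at most $32n/Q$;*
- *(S3) each bit of a fresh item is read with probability at most $Dt/(400m)$.*

*The expected number of reads in step 1 is $O(K\ell+ms+t\log Q)$.*

*Proof.* Condition on the types and bits of the representatives, if there are any. Multiplied by $Q$, the probabilities in (S2) and (S3) are sums of independent $[0,1]$ variables, one for each item type. Their thresholds are $32n$ and $Dt/(400\mu)\ge D\ell/400$, and both are at least $\log^2N$. It therefore suffices to bound each mean by half its threshold.

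*Matching screen.* The bounds on $\Delta=\lceil\log Q\rceil\le h$ follow from (A) and (11). The set-up takes $O(1+n/D)=o(t)$ rounds and $O(nh)=O(K\ell)$ reads.

Each representative repeats an earlier type with conditional probability at most $1/8$. So at least $n$ types are represented, except with probability $2^{2n}8^{-n}$. Represented types always pass, which gives (S1).

An unrepresented type survives $i$ reads with mean probability at most $2n2^{-i}$. The mean passing probability of a fresh item is thus at most $4n/Q$. A given bit is read with mean probability at most $e_0/h$, where
$$e_0=\sum_{i\ge0}\min\{1,2n2^{-i}\}+\frac{2n\Delta}Q.$$
By (11), $me_0\lesssim ms+gt\log Q$. With (12), this bounds the number of reads. It also gives $me_0/h=O(gt)\le Dt/800$, as (S3) requires.

*Walking screen.* Here $k\ge1$. By (11), $Q/n\lesssim(m/t)(J/\mu)\le3K^2$, so $k\lesssim\log K$.

If $m\le Dt$, then $\omega\le1600$. Otherwise $Q/n\gtrsim m/(gt)\ge(m/t)^{0.9}$, so $k\gtrsim\log(D+m/t)$. In both cases $\omega\lesssim s$. The number of bits used is of order
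$$(k\omega)^2\lesssim k^2+\frac{k\omega m}{Dt}\lesssim\log^2K+\frac{K\log K}D=o(K).$$
Also $\Delta\lesssim k^2\omega\lesssim\log^2K\cdot\log(2t)=o(t)$, because $t\ge\log^3K$.

Consider uniform bits $z$ and arbitrary shifts. The position of a walk is uniform in every layer it visits, and the outputs of the arrays are independent and fair. The $i$th array is therefore reached with probability $2^{1-i}$. It follows that:

- the mean number of reads is $O(\omega)$;
- each bit is read with probability at most $2/(k\omega)\le Dt/(800m)$;
- the probability $f(z)$ of passing has mean $2^{-k}\in[8n/Q,\,16n/Q]$.

It remains to prove (S1). Temporarily take the shifts to be independent and uniform. Run the test twice independently on the same $z$, following all walks to the end. Two walks at distinct positions merge in the next step with probability $1/(2\omega)$: their bits must differ, and the shift must take one particular value.

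If an array is visited $i$th in one run and $i'$th in the other, its two walks fail to merge with probability at most $e^{-4\min\{i,i'\}}$. So all $k$ pairs merge with probability at least $1-2\sum_{i\ge1}e^{-4i}>3/4$. The layer-0 bits are independent of the walks, so
$$\mathbb Ef^2\ge\tfrac34\,2^{-k}.$$
Fix shifts for which this inequality holds. Since $f^2\le f/2+\frac12\,1\{f\ge\frac12\}$, we obtain $\Pr(f\ge\frac12)\ge2^{-k-1}\ge4n/Q$. The item types have independent bits, so (S1) holds w.h.p. ∎

### B.3 Proof of Proposition B.1

**Screening.** We show that, w.h.p., step 1 yields $O(gt)$ survivors, among which at least $4t/j$ types occur $j$ or more times.

Suppose $n>Q/16$. The raised value of $j$ satisfies $jQ\lesssim gt$, $t/j\ge\log^2N$ and $Q\ge16t/j$. Each type independently has at least $j$ survivors with probability at least $1/2$. This proves the claim in this case.

Now suppose $n\le Q/16$, and condition on (S1)–(S3). The survivor counts of the types are independent Poisson variables. Their total mean is at most $32n\mu=O(gt)$. By (S1) and (13), the expected number of types with at least $j$ survivors is at least $n/g\ge8t/j$. Since $t/j\ge\log^2N$, the claim follows.

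To schedule the reads, assign each item uniformly to one of $\Delta$ batches. Use $2\Delta$ slots of $\lfloor t/(20\Delta)\rfloor$ rounds each. Items of batch $i$ make their $i'$th read in slot $i+i'-1$.

By (S3), the number of reads of a given bit in a given slot is Poisson with mean at most $Dt/(400\Delta)$. The two groups concerned can serve at least $Dt/(80\Delta)\ge D/2$ reads in that slot. By (1) and a union bound, w.h.p. no slot overflows. Step 1 thus takes at most $t/10+o(t)$ rounds. The procedure gives up if a slot overflows or if the claim above fails.

**Sorting.** Note that $v\le K$ by (A). Except with probability $Q^2(3/4)^v\le N^{-2}$, for every ordered pair of distinct item types, one of the first $v$ groups likes the first and dislikes the second. On this event an impure class always triggers repartitioning, so the final partition is exactly by type.

The first partition costs $O(gt\log Q)$. There are at most $\min\{Q,O(gt)\}$ leaders. They cost $O(gt\log Q)$ if $Q\ge\sqrt N$, and at most $Qv\le N$ otherwise.

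Further dislikes occur only if the first $\lceil3\log Q\rceil$ groups fail to separate two item types. This has probability at most $1/Q$, so its expected cost is $O(gtv/Q)=O(gt)$. By (12), all these costs are within the claimed bound. Sorting takes $O(1+gt/D)=o(t)$ rounds.

**Preferences.** Step 3 costs $O(Kt/j)=O(K\ell)$ and takes $o(t)$ rounds.

Consider the ideal run that ignores overflows and sorts by true type. It agrees with the actual run w.h.p. The types it selects depend only on the items' types, the bits and the internal randomness. They are therefore independent of any single row of $\Xi$. So each group likes at least $t/j$ of the selected classes, except with probability $e^{-t/(2j)}$. These classes contain at least $t$ items. A union bound over the groups finishes the proof. ∎

### B.4 Upper Bounding Regret

Two given rows agree on $i$ fresh items with probability at most $(3/4)^i+e^{-Q/8}$. Together with (1), this shows that step 1 of Hybrid succeeds w.h.p. and lasts $O(\log K)$ rounds in expectation. The later steps use only the groups and fresh items. We may therefore analyze them with the true groups supplied for free, without conditioning on earlier ratings.

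Step 2 lasts $O(B/N)$ rounds, so it costs $O(B)$. With high probability it leaves every user at least $B/K\ge t_0$ unseen liked items.

For $i\ge1$ we have $t_i>B/K\ge D\log K$, so Proposition B.1 applies. The $i$th call ends by round $t_{i-1}$, and its output suffices until round $t_i$. Unless some step fails, all dislikes after step 2 come from queries. Since $r\le1+\log K$, failures have total probability $O(1/N)$ and contribute $O(T)$.

It remains to add up the costs of the calls. Write $J_*=J_L(\lambda)$ and $\theta=t_i/T$. By (2), $1+LJ_*/\lambda^2\le(1+L/\lambda)^3$. Hence $J_L(\lambda^2/J_*)\ge J_*/3$. Using (2) and (3) again,
$$K\ell\le3\theta^{1/3}P',\qquad m\sigma=\theta^{2/3}P',\qquad m\le\theta^{2/3}M.$$

We claim that $s\lesssim\theta^{-1/3}\sigma$. If $\sigma=\log(D+QT/K)$, this follows from $\ell\le3\sqrt{\sigma QT/K}$.

Otherwise put $z=\sqrt{\rho/\sigma}$. The definition of $\sigma$ gives $z\le\sigma\log(D+\rho)$. It also gives $z\ge\rho^{1/3}/2$ when $\rho\ge1$, so $\log(D+\rho)\lesssim\log(D+Dz)$. Since $m/(Dt_i)\le\theta^{-1/3}z$ and $u/\log(D+Du)$ increases in $u$,
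$$s\le1+\frac{\theta^{-1/3}z}{\log(D+Dz)}\lesssim\theta^{-1/3}\sigma.$$

Each call therefore costs $O(\theta^{1/3}P'+\theta T\log Q+N)$. The values of $\theta$ form a geometric sequence of length $O(\log K)$, so the sum is $O(B)$. ∎

## Appendix C. Performance Analysis of Item

From (8) and (A) we get $QT\le N\ell^2$, $Q\le N$ and $T\le N/\log^3N$. Events of probability $O(1/N)$ thus contribute $O(N)$ to the regret. Outside such events, the following hold.

1. Every row has at least $Q/4$ likes, and any two columns differ in at least $K/4$ rows. The failure probability is at most $Ke^{-Q/8}+Q^2e^{-K/8}$.
2. Every panel separates all columns. Given property 1, the failure probability is at most $NQ^2(3/4)^v$.
3. Every user type makes up at least a $1/(2K)$ fraction of the pilots. The failure probability is at most $Ke^{-D/(8\log N)}$.
4. Partition the rows into at most $2^\ell\le K^{1/4}$ classes by their ratings of the level-1 representatives. Every column not represented at level 1 differs in at least $K/4$ rows from every vector that is constant on the classes. The failure probability is at most $Q2^{K^{1/4}}e^{-K/8}$.

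**The first bundles.** Step 1 costs $O(N\ell)$. By property 2, a team's bundle consists of its items that have the type of its representative. The number of these is binomial, with mean
$$\ell\lfloor N/v^2\rfloor/Q\ge T/(2\ell v^2)\gtrsim\log^3N.$$
So w.h.p. any $\ell$ of the bundles contain at least $T/(4v^2)$ items in total.

Given $\Xi$ satisfying property 1, a user likes each representative independently with probability at least $1/4$. She meets at most $3\ell$ disliked bundles in expectation before finding $\ell$ liked ones. She fails to find that many with probability at most $e^{-v/32}\le1/N$. Following the first bundles therefore costs $O(N\ell)$.

**The checks.** By properties 1 and 3, a single check separates a candidate from a given representative of another type with probability at least $1/8$. Since $(7/8)^v\le N^{-7}$, w.h.p. no candidate enters a wrong bundle. A candidate whose type is represented at its level is never rejected.

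Consider a level-1 candidate of an unrepresented type. By properties 3 and 4, at least $1/8$ of the pilots hold the minority opinion of it within their class. Since $2p(1-p)\ge\min\{p,1-p\}$, each pair check rejects it with probability at least $1/8$.

A candidate of an unrepresented type thus needs $O(1)$ ratings in expectation at level 1, and $O(\log\ell_h)$ at level $h\ge2$. Each level has $O(T)$ other candidates in expectation, and each of these needs $O(\log N)$ ratings. The representatives need $O(N\ell)$ ratings. The total is
$$O\Big(N\ell+\frac{TQ}\ell+\sum_{h\ge2}\frac{TQ\,h\log\ell}{\ell^h}+T\log^2N\Big)=O(N\ell).$$

Run the checks in $2v$ sweeps, with the pilots for each check sampled in advance. There are $O(N\ell)$ candidates, and every chosen pilot is marginally uniform. So w.h.p. each pilot has $O(\ell\log N)$ tasks per sweep. Including the $O(\ell v)$ rounds for the representatives, the work takes $O(\log^3N)$ rounds. It ends before round $T/(4v^2)\gtrsim\log^4N$.

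**Exploitation.** With high probability, each type represented at level $h$ has a bundle of size at least $8T/\ell_h$. At least $\ell_h/2$ types are represented at that level, except with probability $2^{\ell_h}(\ell_h/Q)^{\ell_h/2}\le2^{-\ell_h}$. A given user likes at least a quarter of these types, except with probability $e^{-\ell_h/16}$.

In that case level $h$ contains $T$ items she likes, and she never goes beyond it. Since $\ell_h\le\ell_{h-1}^2$, her expected number of dislikes in step 3 is at most
$$\ell+\sum_{h\ge2}2\ell_he^{-\ell_{h-1}/16}+2Te^{-v/16}=O(\ell).$$
The total regret is $O(N\ell)$. ∎

## Appendix D. Optimal Regret: Proofs of Theorem 3.1 and Corollary 3.2

By (2), $P'\le\kappa P$. Theorems 4.1 and 6.1 then give part (ii). Theorem 4.1 also gives the lower bound in part (i).

For the upper bound in (i), note that $P'\lesssim_\varepsilon P$ outside (E1):

- if $K\le N^{1-\varepsilon}$, then $\kappa\le1/\varepsilon$;
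- if $\lambda\ge\log K$, then $J_{\log K}(\lambda)\le1+2\lambda\le2J_L(\lambda)$;
- if $\lambda\le K^{-\varepsilon}$, then $J_{\log K}(\lambda)\le1+2/\varepsilon$.

If $U=T$, any algorithm suffices. If $U\ge\frac18\log K$, use Hybrid. Otherwise $U=1+\sqrt{QT/N}<\frac18\log K$, and outside (E2) one of three cases holds:

- If $T\ge\log^6N$, use Item.
- If $T<\log^6N$ and $Q\le N/\log^6N$, run Item with horizon $\lceil\log^6N\rceil$. Then $\ell\le3$, and the regret is $O(N)$.
- If $Q\ge N^{1+\varepsilon}$, then $U\ge N^{\varepsilon/2}\gtrsim_\varepsilon\log K$, and Hybrid suffices.

This proves Theorem 3.1. ∎

For the corollary, choose $\varepsilon<\min\{1-\alpha,|\beta-1|\}$. Both corners are then avoided for large $N$. If $\frac12<\alpha<1<\beta$, then
$$U\asymp\min\{T,\log N\},\qquad \sigma\asymp\min\{\log N,\ 1+(T_b/T)^{1/3}\}.$$
For $T\le T_a$ we have $\log K/\lambda\asymp\sqrt{T_a/T}$, so $P\asymp KT\log(2T_a/T)/\log N$. For $T\ge T_a$ we have $\lambda\gtrsim\log K$, so $P\asymp\sqrt{KQT\sigma}$ by (2). Taking the largest of the three terms gives the table. ∎

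## Appendix E. Concentration Lemmas

We use the following standard facts. If $X$ is Poisson, or a sum of independent $[0,1]$ variables, then
$$\Pr\big(X\le\tfrac12\mathbb EX\big)\le e^{-\mathbb EX/8},\qquad \Pr\big(|X-\mathbb EX|\ge\tfrac15\mathbb EX\big)\le2e^{-\mathbb EX/75},$$
and $\Pr(X\ge2u)\le e^{-u/3}$ for every $u\ge\mathbb EX$.

Among $n$ fair coins, fewer than $n/4$ are heads with probability at most $e^{-n/8}$. A Poisson variable whose mean is at least an integer $j$ is at least $j$ with probability at least $1/2$.
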